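# Uniform Inf-Sup Norm Equivalence and Checkerboard Modes for Stokes Flow among Mobile Pillars

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Stokes flow through an array of fixed pillars, the pressure norm is known to combine an $L^2$ norm with a Darcy energy. We ask what replaces it when the pillars can move. We consider planar flow around rigid discs that have comparable radii and stay away from the wall. Each disc is free, fixed, or held by a spring. We prove that the inf-sup norm is equivalent to the sum norm of $L^2$ and an explicit network space, which couples Reynolds' equation in the throats to the forces on the discs. The constants do not depend on the number of discs, the gaps, or the stiffnesses. The Riesz map is a uniform preconditioner for the continuous Schur complement.

For equal discs, the inf-sup constant $\beta$ is determined up to constants by the smallest gap $g$ and by a weakly stabilized $\mathbb P_1$–$\mathbb P_0$ pair on the disc centres. An array of free discs on an $m\times m$ square grid has $\beta\asymp g^{5/4}+g^{3/4}/m$. A checkerboard pressure attains this order, and no weighted Darcy norm is uniformly equivalent to the inf-sup norm. With a row shift $\delta\in[0,\frac12]$ and $m\ge g^{-5/4}$, one has $\beta\asymp\min\{g^{3/4},(g+\delta^2)^{5/4}\}$. For a given cluster of touching free discs whose radii are reduced by $g/2$, a static equilibrium test decides whether $\beta$ has order $g^{1/2}$, $g^{3/4}$ or $g^{5/4}$.

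**Keywords:** Stokes equations; perforated domains; rigid particles; inf-sup constant; operator preconditioning.

## 1. Introduction

Models of deterministic lateral displacement (DLD) devices and fibrous filters usually treat the obstacles as immovable. Soft pillars, however, yield to the flow, and the fibres of a loose bed are not attached at all. In these cases the velocities of the obstacles are further unknowns of the Stokes saddle-point system. The fluid domain is unchanged, but the velocity space is larger.

The stability and preconditioning of this system are governed by the norm
$$
\|q\|_*=\sup_{v\in V\setminus\{0\}}\frac{(q,\nabla\cdot v)}{\|v\|_V}
$$
and by the inf-sup constant $\beta$, which compares it with the $L^2$ norm. Both are understood for fixed pillars. With $m$ well-separated pillars across the device, $\beta\asymp m^{-1}$ [2]. Xin, Xie, Zhang, Gong and Xu [1] proved that $\|q\|_*\asymp\|q\|_{L^2+\sigma H^1}$, where $\sigma$ is the pore scale, as long as the array stays away from close packing. Xin, Xie and Gong [3] then replaced $\sigma$ by the distance to the boundary, on every bounded domain with a Hardy inequality. Slender channels were treated earlier in [4].

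We ask what happens to these results when the pillars are released. A pore can then relieve its pressure in two ways: fluid can leave through the throats, or the surrounding pillars can move apart. Near close packing the second way is much cheaper, but a pillar that leaves one pore enters another. The answer should therefore depend on the mechanics of the whole packing.

Our main result concerns planar discs of comparable radii that stay away from the wall. It is the equivalence
$$
c\,\|q\|_{L^2+\mathcal N}\le\|q\|_*\le C\,\|q\|_{L^2+\mathcal N}. \tag{1}
$$
Here $\mathcal N$ consists of pressures with one value per pore and a one-dimensional profile per throat. Its squared norm is a Darcy energy plus a squared dual norm of the forces that the pressure exerts. The constants are uniform in the number and positions of the discs, and in their stiffnesses $k_i\in[0,\infty]$.

The proof rests on an exact formula for the flux across a broken line joining two centres. Eliminating the throat profiles then reduces $\beta$ to the inf-sup constant of a finite element pair. For a square array with pitch one, gap $g$ and stiffness $k$, this gives
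$$
\beta^{-2}\asymp\frac1{g^{5/2}+g^{3/2}m^{-2}}+\frac{m^2}{g^{5/2}+k^{-1}}. \tag{2}
$$
The second term comes from long pressure waves. It contains the decay found in [2], and it vanishes for free pillars. The first term comes from a checkerboard. Thus a mode known as a defect of low-order finite elements [10] is here a property of the exact Stokes equations.

The closest work on mobile obstacles is that of Berlyand, Gorb and Novikov [6], which builds on [5]. For equal discs with all neighbouring gaps of one order, they approximate the dissipation of a driven flow by a network with a mass balance in each triangle. The lubrication weights $g^{-1/2}$, $g^{-3/2}$ and $g^{-5/2}$ used below already appear in their network. Our subject is different: we estimate every $L^2$ pressure from both sides, for unequal discs and unrelated gaps. Right inverses of the divergence that are rigid on the particles are used in [7] for separated particles. In [8, Lemma 3.2] they are bounded by negative moments of the gaps, in dimensions above two. We know of no earlier two-sided estimate of $\beta$ for nearly touching mobile particles.

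The contributions are:

1. **The pressure norm.** Theorem 2 proves (1), and Corollary 8 gives its Riesz map.
2. **Reduction to a finite element pair.** Theorem 6 expresses $\beta$ through a discrete inf-sup constant. Theorem 9 deduces a lower bound for free pillars that does not depend on their number.
3. **Sharp laws near close packing.** Theorems 10, 12 and 13 treat square arrays, large tilted arrays of free pillars, and finite free clusters. Proposition 11 shows that no norm of the type used in [1, 3, 4] is uniform for free pillars.

Section 2 describes the problem. Section 3 proves the equivalence and the reduction. Section 4 derives the preconditioner, Section 5 proves the sharp laws, and Section 6 concludes.

## 2. Mathematical Description of the Problem

**Asymptotic notation.** The constants in $\lesssim$ and $\asymp$ depend only on the parameter $\theta$ below, unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm, $\|f\|_\circ=\min_{c\in\mathbb R}\|f-c\|$, and $x^\perp$ for the rotation of $x$ by $\pi/2$. Lengths are scaled so that the pillars have size of order one.

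### 2.1. Geometric configuration of the pillars

**Container and triangulation.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with a conforming triangulation $\mathcal T$. Each vertex $x_i$ has a radius $r_i\ge0$ and a star $\Sigma_i$, the union of the triangles containing it. The pillars are the closed discs $D_i=\overline{B(x_i,r_i)}$ for $i\in I=\{i:r_i>0\}\ne\emptyset$. For a fixed $\theta\in(0,1)$ we assume:

- **(G1)** All edge lengths lie in $[\theta,1/\theta]$, and all angles are at least $\theta$.
- **(G2)** For $i\in I$, we have $r_i\ge\theta$, $D_i\subset\Sigma_i$ and $\operatorname{dist}(D_i,\partial\Sigma_i)\ge\theta$.
- **(G3)** Every edge $e=ij$ has a positive gap $g_e=|e|-r_i-r_j$.

The fluid domain is $\Omega_f=\Omega\setminus\bigcup D_i$. We put $g=\min_e g_e$. This is comparable to the smallest distance between two pillars, truncated at one. The triangulation is only an auxiliary device, as the next lemma shows.

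**Lemma 1.** *Consider discs with disjoint interiors in a rectangle $\Omega$, with radii in $[\theta_0,1]$ and at distance at least $\theta_0$ from $\partial\Omega$. Then a triangulation satisfying (G1) and (G2) exists, with $\theta$ depending only on $\theta_0$.*

*Proof.* Here constants depend on $\theta_0$. Fix a small $\eta=\eta(\theta_0)$, and let $S_i$ be the circle about $x_i$ of radius $(r_i^2+\eta^2)^{1/2}$. For each $D_j$ within distance $\eta$ of $D_i$, prescribe a chord of $S_i$ facing $x_j$ and perpendicular to $x_j-x_i$. Take the common chord of $S_i$ and $S_j$ if it exists and has half-length at least $\eta/2$. Otherwise take the chord of half-length $0.8\eta$. All these chords have half-length at most $\eta$, and the directions from $x_i$ to the various $x_j$ are separated independently of $\eta$. We can therefore complete them to an inscribed polygon $\Pi_i$, using chords of half-length in $[\eta/4,\eta/2]$.

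Two such polygons either share a side or are $\gtrsim1$ apart. So the boundary of $O=\Omega\setminus\bigcup\Pi_i$ has side lengths, angles, and distances between nonadjacent sides all $\gtrsim1$.

Mark points on $\partial O$ with spacing in $[\lambda,2\lambda]$, using spacing exactly $\lambda$ for the first $N$ steps from each corner (the concentric shells of [15]). Add a maximal $2\lambda$-separated subset of $\{x\in\mathbb R^2:\operatorname{dist}(x,\partial O)\ge2\lambda\}$. Take $N$ large and then $\lambda$ small. The disc having two consecutive marked points as diameter then contains no other chosen point, so a Delaunay triangulation conforms to $\partial O$. Its edges have length $\gtrsim\lambda$ and its circumradii are at most $3\lambda$. Keep the triangles in $O$.

Finally, join $x_i$ to the vertices on $\partial\Pi_i$, and replace each shared side by the edge $x_ix_j$. This gives (G1). An edge of $\partial\Sigma_i$ either lies on a chord of half-length at most $0.8\eta$, or joins some $x_j$ to an end of the side shared by $\Pi_i$ and $\Pi_j$. In both cases its distance from $D_i$ is $\gtrsim1$. ∎

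**Throats.** For an interior edge $e=ij$, put $\mathbf a_e=(x_j-x_i)/|e|$ and $\mathbf n_e=\mathbf a_e^\perp$. Let $T_e^\pm$ be the adjacent triangles, with $\mathbf n_e$ pointing into $T_e^+$. Sums over $e$ run over interior edges, each with one orientation.

Fix a sufficiently small $\ell=\ell(\theta)\le\theta$. Call $e$ *narrow* if $g_e<\ell^2$, and *wide* otherwise. A narrow edge joins two pillars. With $y_i(t)=(r_i^2-t^2)^{1/2}$, its throat is
$$
N_e=\{x_i+y\,\mathbf a_e+t\,\mathbf n_e:\ |t|<\ell,\ \ y_i(t)<y<|e|-y_j(t)\}.
$$
The width of the throat is $h(t)=|e|-y_i(t)-y_j(t)\asymp g_e+t^2$. Hence
$$
\int_{-\ell}^{\ell}t^{2a}h^{-b}\,dt\asymp g_e^{\,a-b+1/2}\qquad\text{for integers }0\le a<b\le3. \tag{3}
$$
For small $\ell$ we have $|h'|\le1$ and $N_e\subset T_e^+\cup T_e^-$, and each throat is $\gtrsim1$ away from all other throats and pillars.

**Pores.** The pore $C_T$ is the interior of what remains of $T$ after removing pillars and throats. It is bounded by three segments and at most three circular arcs. Their lengths, the angles between them, and the distances between nonadjacent pieces are $\gtrsim1$. The pores are therefore uniformly Lipschitz domains of diameter $\asymp1$.

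For $P$ constant on each triangle, put $[P]_e=P_{T_e^+}-P_{T_e^-}$. Around an interior vertex $x_i$ the jumps telescope. Thus
$$
\sum_j[P]_{ij}=0,\qquad\text{and}\qquad\sum_{e=ij}[P]_e(\psi_j-\psi_i)=0\ \text{ if $\psi$ vanishes at the boundary vertices.} \tag{4}
$$

### 2.2. The Stokes problem and the inf-sup condition

Each pillar has a stiffness $k_i\in[0,\infty]$. Let $V$ be the space of $v\in H_0^1(\Omega)^2$ that agree on each $D_i$ with a rigid motion $R_i(x)=U_i+\omega_i(x-x_i)^\perp$. Its norm is
$$
\|v\|_V^2=\|\nabla v\|_{L^2(\Omega)}^2+\sum_{i\in I}k_i\,(|U_i|^2+\omega_i^2).
$$
A free pillar has $k_i=0$. The value $k_i=\infty$ stands for the constraint $R_i=0$, which is the setting of [1]. Intermediate values arise from an implicit time step for a pillar on a spring.

The problem is to find $(u,p)\in V\times L_0^2(\Omega_f)$ with $\nabla\cdot u=0$ and $(u,v)_V-(p,\nabla\cdot v)=\langle f,v\rangle$ for all $v\in V$. The force and torque balances on the pillars are its natural boundary conditions. For $q\in L^2(\Omega_f)$ we set
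$$
\|q\|_*=\sup_{v\in V\setminus\{0\}}\frac{\int_{\Omega_f}q\,\nabla\cdot v}{\|v\|_V},\qquad
\beta=\inf_{q\text{ nonconstant}}\frac{\|q\|_*}{\|q\|_\circ}\le1 .
$$
Rigid motions are divergence free, so $\|\cdot\|_*$ vanishes on constants.

## 3. Norm Equivalence with Mobile Pillars

### 3.1. Pressure-stability norms

**Network motions.** Let $X$ be the space of pairs $z=(U,\omega)$, where $U\in H_0^1(\Omega)^2$ is piecewise affine with nodal values $U_i$, and $\omega\in\mathbb R^I$. We put $\omega_i=0$ for $i\notin I$, and require $U_i=0$, $\omega_i=0$ when $k_i=\infty$. For $e=ij$ define $s_e$, $\rho_e$, $\alpha_{e,i}$ and $W_e$ by
$$
U_j-U_i=s_e\mathbf a_e+|e|\rho_e\mathbf n_e,\qquad \alpha_{e,i}=\omega_i-\rho_e,\qquad W_e=U_j-U_i-(r_i\omega_i+r_j\omega_j)\mathbf n_e .
$$
Thus $s_e$ is the stretching rate of the edge, $\rho_e$ is its rotation rate, and $W_e$ is the relative velocity of the two nearest surface points. Put
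$$
E_0(z)=\|\nabla U\|^2+\sum_{i\in I}\bigl(\omega_i^2+k_i(|U_i|^2+\omega_i^2)\bigr),\qquad
E(z)=E_0(z)+\sum_{\rm narrow}g_e^{-1/2}|W_e|^2 .
$$
The fluxes carried by $z$ are
$$
\Phi_e^0=\tfrac{|e|}2(U_i+U_j)\cdot\mathbf n_e+\tfrac12(r_j^2-r_i^2)\rho_e \tag{5}
$$
and, on narrow edges,
$$
\Phi_e(t)=\Phi_e^0+t\,s_e+\tfrac12h(t)\bigl(\alpha_{e,i}\,y_i(t)-\alpha_{e,j}\,y_j(t)\bigr). \tag{6}
$$

**Network pressures.** Let $\mathcal N$ be the space of functions $p$ on $\Omega_f$ that equal a constant $P_T$ on each pore and a function $p_e(t)$ on each throat, with $p_e\in H^1(-\ell,\ell)$ and $p_e(\pm\ell)=P_{T_e^\pm}$. Define
$$
\mathcal D(p)=\sum_{\rm wide}[P]_e^2+\sum_{\rm narrow}\int h^3|p_e'|^2dt,\qquad
b(z,p)=-\sum_{\rm wide}[P]_e\Phi_e^0-\sum_{\rm narrow}\int p_e'\,\Phi_e\,dt,
$$
$$
\|p\|_{\mathcal N}^2=\mathcal D(p)+\sup_{z\in X\setminus\{0\}}\frac{b(z,p)^2}{E(z)},\qquad
\|q\|_{L^2+\mathcal N}^2=\inf_{p\in\mathcal N}\bigl(\|q-p\|^2+\|p\|_{\mathcal N}^2\bigr).
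$$
An empty supremum is zero.

**Theorem 2.** *Under (G1)–(G3), the equivalence (1) holds for all $q\in L^2(\Omega_f)$ and all stiffnesses $k_i\in[0,\infty]$, with $c,C>0$ depending only on $\theta$.*

**Roadmap of the proof.** Section 3.2 shows that $b$ represents the divergence up to an error controlled by $\mathcal D$. This gives the upper bound. Section 3.3 lifts network motions to velocities and projects pressures to the network. Section 3.4 combines these tools into the lower bound.

### 3.2. Upper bound

**Lemma 3 (Flux estimate).** *Let $v\in V$ and $z=(U,\omega)\in X$ have the same rigid motions $R_i$, $i\in I$. Then for all $p\in\mathcal N$,*
$$
\Bigl|\int_{\Omega_f}p\,\nabla\cdot v-b(z,p)\Bigr|\lesssim\mathcal D(p)^{1/2}\bigl(\|\nabla v\|+\|v-U\|_{H^1(\Omega)}\bigr).
$$

*Proof.* For a wide edge let $\Psi_e=\int_ev\cdot\mathbf n_e$. For a narrow edge let $\Psi_e(t)$ be the flux of $v$, towards $T_e^+$, across the broken line
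$$
x_i\ \to\ x_i+y_i\mathbf a_e+t\mathbf n_e\ \to\ x_j-y_j\mathbf a_e+t\mathbf n_e\ \to\ x_j .
$$
Since $\nabla\cdot v=0$ in the pillars, $\Psi_e'(t)$ is the integral of $\nabla\cdot v$ over the middle segment. The divergence theorem on each triangle and integration by parts in $t$ give
$$
\int_{\Omega_f}p\,\nabla\cdot v=-\sum_{\rm wide}[P]_e\Psi_e-\sum_{\rm narrow}\int p_e'\,\Psi_e\,dt .
$$
By (4), this identity survives when we replace every $\Psi_e$ by $\tilde\Psi_e=\Psi_e-\frac12(\omega_ir_i^2-\omega_jr_j^2)$.

On a wide edge, $\tilde\Psi_e-\Phi_e^0=\int_e(v-U)\cdot\mathbf n_e+O(|\rho_e|+|\omega_i|+|\omega_j|)$. Moreover $\sum\rho_e^2\lesssim\|\nabla U\|^2$ and $\sum\omega_i^2\lesssim\|\nabla v\|^2$. The trace inequality therefore gives
$$
\sum_{\rm wide}|\tilde\Psi_e-\Phi_e^0|^2\lesssim\|\nabla v\|^2+\|v-U\|_{H^1}^2 .
$$

On a narrow edge, the two radial segments carry the fluxes
$$
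U_i\cdot(y_i\mathbf n_e-t\mathbf a_e)+\tfrac12\omega_ir_i^2\qquad\text{and}\qquad U_j\cdot(y_j\mathbf n_e+t\mathbf a_e)-\tfrac12\omega_jr_j^2 .
$$
On the middle segment the trapezoidal rule gives $\frac h2(U_i\cdot\mathbf n_e+\omega_iy_i+U_j\cdot\mathbf n_e-\omega_jy_j)$, with error at most $h^{3/2}(\int|\partial_yv|^2dy)^{1/2}$. Up to this error, $\tilde\Psi_e(t)$ equals
$$
\tfrac{|e|}2(U_i+U_j)\cdot\mathbf n_e+\tfrac12(y_j-y_i)(|e|-h)\rho_e+ts_e+\tfrac h2(\alpha_{e,i}y_i-\alpha_{e,j}y_j).
$$
This is $\Phi_e(t)$, because $(y_j-y_i)(|e|-h)=y_j^2-y_i^2=r_j^2-r_i^2$. Hence $\int h^{-3}|\tilde\Psi_e-\Phi_e|^2dt\le\|\nabla v\|_{L^2(N_e)}^2$. The Cauchy–Schwarz inequality completes the proof. ∎

For $v\in H_0^1(\Omega)^2$ we define a Clément interpolant $\Pi v$. Its value at $x_i$ is the mean of $v$ over $D_i$ if $i\in I$, the mean over $\Sigma_i$ at the other interior vertices, and zero on the boundary. Poincaré's inequality on the stars gives, as in [12],
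$$
\|v-\Pi v\|_{H^1(\Omega)}\lesssim\|\nabla v\|. \tag{7}
$$

*Proof of Theorem 2, upper bound.* Given $v\in V$, let $z=(\Pi v,\omega)$, where $\omega$ lists the angular velocities of $v$. Then $z$ and $v$ have the same rigid motions. The difference of the values of $v$ across a throat at position $t$ is $W_e+O(|t|(|\omega_i|+|\omega_j|))$. Its square is at most $h\int|\partial_yv|^2dy$. Divide by $h$, integrate in $t$, and use (3) and $t^2\lesssim h$. This yields
$$
g_e^{-1/2}|W_e|^2\lesssim\|\nabla v\|_{L^2(N_e)}^2+\omega_i^2+\omega_j^2 .
$$
Together with (7), we get $E(z)\lesssim\|v\|_V^2$. By Lemma 3, every $p\in\mathcal N$ then satisfies
$$
\int q\,\nabla\cdot v=\int(q-p)\nabla\cdot v+\int p\,\nabla\cdot v\lesssim\bigl(\|q-p\|+\|p\|_{\mathcal N}\bigr)\|v\|_V .
$$
Take the supremum over $v$ and the infimum over $p$. ∎

### 3.3. Velocity lifting and pressure projection

**Lemma 4 (Lifting).** *For each $z=(U,\omega)\in X$ there is $v\in V$ with the same rigid motions and with $\|v\|_V^2+\|v-U\|_{H^1}^2\lesssim E(z)$.*

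*Proof.* For $i\in I$ put $\xi_i=\operatorname{dist}(\cdot,D_i)$ and $\phi_i=(1/\xi_i-2/\theta)_+$. The support of $\phi_i$ lies inside $\Sigma_i$. Add an index $0$ with $\phi_0=1$ and $R_0=U$, and let $\Lambda=\sum_a\phi_a$. Define $v=R_i$ on $D_i$ and $v=\Lambda^{-1}\sum_a\phi_aR_a$ on $\Omega_f$. This field is Lipschitz and vanishes on $\partial\Omega$. In $\Omega_f$,
$$
\nabla v=\Lambda^{-1}\sum_a\phi_a\nabla R_a+\Lambda^{-2}\sum_{a,b}\phi_b\,(R_a-R_b)\otimes\nabla\phi_a .
$$
On $\Sigma_i$ we have $|R_i-U|\lesssim|\omega_i|+\|\nabla U\|_{L^2(\Sigma_i)}$, and the squares of these bounds sum to $O(E_0(z))$. In particular $\|v-U\|^2\lesssim E_0(z)$.

Where $\phi_i>0$ we have $\Lambda\gtrsim1/\xi_i$. Consequently
$$
\Lambda^{-2}|\nabla\phi_i|\lesssim1,\qquad\Lambda^{-2}\phi_j|\nabla\phi_i|\lesssim(\xi_i+\xi_j)^{-1}\qquad(i,j\in I,\ i\ne j).
$$
The second left-hand side vanishes unless $e=ij$ is an edge. Since $\xi_i+\xi_j=g_e+|x-x_i|+|x-x_j|-|e|$, this sum is $\gtrsim1$ in $\Omega_f$ unless $e$ is narrow and $x\in N_e$. Apart from these throat terms, all contributions to $\|\nabla v\|^2$ are thus $O(E_0(z))$.

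In $N_e$ we have $\xi_i=(y^2-y_i^2)/(|x-x_i|+r_i)\gtrsim y-y_i$, and similarly for $j$. So $\xi_i+\xi_j\gtrsim h$ there. Also $|R_i-R_j|\lesssim|W_e|+(|t|+h)(|\omega_i|+|\omega_j|)$. By (3),
$$
\int_{N_e}h^{-2}|R_i-R_j|^2dx\lesssim g_e^{-1/2}|W_e|^2+\omega_i^2+\omega_j^2 .
$$
Summing over the throats proves the lemma. ∎

The next lemma sums local Nečas inequalities, as is done for fixed boundaries in [3, 4]. We use the following result of [9]. If $O$ is a bounded John domain and $f\in L_0^2(O)$, then $f=\nabla\cdot v$ for some $v\in H_0^1(O)^2$ with $\|\nabla v\|\le C\|f\|$, where $C$ depends only on the John constant.

**Lemma 5 (Projection).** *For $q\in L^2(\Omega_f)$ there is $p\in\mathcal N$ such that $P_T$ is the mean of $q$ over $C_T$ and $\|q-p\|^2+\mathcal D(p)\lesssim\|q\|_*^2$.*

*Proof.* Cut each throat at points $-\ell=t_0<\dots<t_M=\ell$ with $\int_{t_{n-1}}^{t_n}dt/h\in[1,2]$. This is possible because $\int dt/h\ge1$ for small $\ell$. Since $|h'|\le1$, the width changes by a bounded factor on each slice. After dilation, the slices are therefore uniformly bi-Lipschitz images of a square.

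Call the slices and the pores *cells*. Write $K\sim K'$ if two cells share a side. That side has length comparable to both diameters. Choose a disc of comparable radius about its midpoint, with one half in $K$ and the other in $K'$. The cells and these discs form a family of uniformly John subsets $O$ of $\Omega_f$ with bounded overlap.

Let $q_O$ denote the mean of $q$ over $O$. Solve $\nabla\cdot v_O=q-q_O$ in $H_0^1(O)^2$, and test $q$ with $\sum_Ov_O\in V$. This gives $\sum_O\|q-q_O\|_{L^2(O)}^2\lesssim\|q\|_*^2$. Comparing means on the half-discs, we obtain
$$
\sum_K\|q-q_K\|_{L^2(K)}^2+\sum_{K\sim K'}|K|\,|q_K-q_{K'}|^2\lesssim\|q\|_*^2 . \tag{8}
$$

Let $p_e$ be piecewise affine, with $p_e(\pm\ell)=P_{T_e^\pm}$ and with $p_e(t_n)$ equal to the mean of $q$ over the $n$th slice for $0<n<M$. On a slice $K$ we have $|K|\asymp h^2$. So both $\|p-q_K\|_{L^2(K)}^2$ and the contribution of $K$ to $\int h^3|p_e'|^2dt$ are $\lesssim|K|\sum_{K'\sim K}|q_K-q_{K'}|^2$. The jumps across wide edges appear in (8) directly. ∎

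### 3.4. Proof of the lower bound

*Proof of Theorem 2, lower bound.* Take $p$ from Lemma 5. Given $z\in X$, take $v$ from Lemma 4. By Lemma 3,
$$
|b(z,p)|\lesssim\Bigl|\int q\,\nabla\cdot v\Bigr|+\bigl(\|q-p\|+\mathcal D(p)^{1/2}\bigr)E(z)^{1/2}\lesssim\|q\|_*\,E(z)^{1/2}.
$$
Hence
$$
\|q-p\|+\|p\|_{\mathcal N}\lesssim\|q\|_*, \tag{9}
$$
which proves the theorem. ∎

### 3.5. From the continuous to a discrete inf-sup constant

Let $P$ be constant on each triangle. Then $\|P\|_\circ$ has the same order on $\Omega$, on $\Omega_f$, and on the union of the pores. Define
$$
b_{\mathcal T}(U,P)=-\sum_e[P]_e\Phi_e^0=\sum_iF_i(P)\cdot U_i,\qquad F_i(P)=-\sum_jd_{ij}[P]_{ij}\,\mathbf n_{ij}, \tag{10}
$$
where $i$ runs over interior vertices and $d_{ij}=(|e|^2+r_i^2-r_j^2)/(2|e|)\in[r_i,r_i+g_e]$. Put
$$
E_{\mathcal T}(z)=E_0(z)+\sum_{\rm narrow}\Bigl(g_e^{-3/2}s_e^2+g_e^{-1/2}(\alpha_{e,i}^2+\alpha_{e,j}^2)\Bigr),
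$$
$$
\|P\|_{\mathcal T}^2=\sum_eg_e^{5/2}[P]_e^2+\sup_{z\in X\setminus\{0\}}\frac{b_{\mathcal T}(U,P)^2}{E_{\mathcal T}(z)},\qquad
\beta_{\mathcal T}=\inf_{P\text{ nonconstant}}\frac{\|P\|_{\mathcal T}}{\|P\|_\circ}.
$$

**Theorem 6.** *Under (G1)–(G3), and for all stiffnesses,*
$$
\beta\asymp\min\{g^{1/2},\beta_{\mathcal T}\}.
$$
*If all pillars have the same radius, replacing $b_{\mathcal T}(U,P)$ by $\int_\Omega P\,\nabla\cdot U$ changes $\|P\|_{\mathcal T}$ by at most a constant factor.*

For equal pillars, $\beta_{\mathcal T}$ is thus the inf-sup constant of the $\mathbb P_1$–$\mathbb P_0$ pair in the energy $E_{\mathcal T}$. Leakage through the throats acts as a pressure-jump stabilization [11] with the small coefficients $g_e^{5/2}$.

**Lemma 7 (Elimination of the throats).** *The minimum of $\|p\|_{\mathcal N}$ over all $p\in\mathcal N$ with pore values $P$ is comparable to $\|P\|_{\mathcal T}$.*

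*Proof.* Let $\mathcal R_e=\int h^{-3}dt\asymp g_e^{-5/2}$. Let $H$ be the direct sum, over the throats, of the mean-zero subspaces of $L^2(h^{-3}dt)$. The admissible profiles are exactly those with $p_e'=h^{-3}([P]_e/\mathcal R_e+w_e)$ for some $w\in H$. Let $\bar\Phi_e$ be the mean of $\Phi_e$ for the measure $h^{-3}dt$, and let $\mathcal Lz=(\Phi_e-\bar\Phi_e)_e\in H$. Then
$$
\mathcal D(p)=\sum_{\rm wide}[P]_e^2+\sum_{\rm narrow}\frac{[P]_e^2}{\mathcal R_e}+\|w\|_H^2,\qquad b(z,p)=\bar b(z)-(w,\mathcal Lz)_H .
$$
Here $\bar b$ is $b_{\mathcal T}(\cdot,P)$ with $\bar\Phi_e$ in place of $\Phi_e^0$ on narrow edges. The Hahn–Banach theorem, applied on the graph of $\mathcal L$ in $X\times H$, gives
$$
\min_w\Bigl(\|w\|_H^2+\sup_z\frac{(\bar b(z)-(w,\mathcal Lz)_H)^2}{E(z)}\Bigr)=\sup_z\frac{\bar b(z)^2}{E(z)+\|\mathcal Lz\|_H^2}.
$$

We next show that the last denominator is comparable to $E_{\mathcal T}(z)$. Put $\mu_e=|\rho_e|+|\omega_i|+|\omega_j|$, so that $\sum\mu_e^2\lesssim E_0(z)$. Put also $\gamma_e^\pm=r_i\alpha_{e,i}\pm r_j\alpha_{e,j}$. The odd part of (6) is $ts_e$, and its even part is $\Phi_e^0+\frac12h\gamma_e^-+O(ht^2\mu_e)$. Moreover
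$$
\min_c\int h^{-3}(h-c)^2dt\asymp g_e^{-1/2}.
$$
For the upper bound take $c=0$. For the lower bound restrict to $[\frac12g_e^{1/2},g_e^{1/2}]$, where $h\asymp g_e$ and $h'\asymp g_e^{1/2}$. With (3) we obtain
$$
\|(\mathcal Lz)_e\|_H^2+\mu_e^2\asymp g_e^{-3/2}s_e^2+g_e^{-1/2}(\gamma_e^-)^2+\mu_e^2 .
$$
On the other hand, $W_e=s_e\mathbf a_e+(g_e\rho_e-\gamma_e^+)\mathbf n_e$. Since $(\gamma_e^+)^2+(\gamma_e^-)^2\asymp\alpha_{e,i}^2+\alpha_{e,j}^2$, it follows that $E(z)+\|\mathcal Lz\|_H^2\asymp E_{\mathcal T}(z)$.

Finally, (3) gives $|\bar\Phi_e-\Phi_e^0|\lesssim g_e(|\alpha_{e,i}|+|\alpha_{e,j}|)$. Writing $g_e=g_e^{5/4}g_e^{-1/4}$, we get
$$
|\bar b(z)-b_{\mathcal T}(U,P)|^2\lesssim E_{\mathcal T}(z)\sum_eg_e^{5/2}[P]_e^2 .
$$
So $\bar b$ may be replaced by $b_{\mathcal T}$. ∎

*Proof of Theorem 6.* Let $p\in\mathcal N$. For $t\in(0,\ell)$,
$$
|p_e(t)-p_e(\ell)|^2\le\int_t^\ell h^{-3}\cdot\int h^3|p_e'|^2 .
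$$
Since $h$ increases on $(0,\ell)$, we have $\int_0^\ell h(t)\int_t^\ell h(\tau)^{-3}d\tau\,dt\le\int_0^\ell\tau h(\tau)^{-2}d\tau\lesssim g_e^{-1}$. The same holds for $t<0$, so $\|p-P\|^2\lesssim g^{-1}\mathcal D(p)$. Given $q$, take $p$ from (9). Lemma 7 then gives
$$
\|q\|_\circ\le\|q-p\|+\|p-P\|+\|P\|_\circ\lesssim(g^{-1/2}+\beta_{\mathcal T}^{-1})\,\|q\|_* .
$$

Conversely, the minimizer in Lemma 7 satisfies $\|p\|_*\lesssim\|P\|_{\mathcal T}$ and $\|p\|_\circ\gtrsim\|P\|_\circ$. Hence $\beta\lesssim\beta_{\mathcal T}$.

If no edge is narrow, then $\beta\le1\lesssim g^{1/2}$. Otherwise choose $e$ with $g_e=g$. Let $p$ vanish outside $N_e$, with $p_e(t)=(1-t^2/g)_+\,Q(t/\sqrt g)$ for a polynomial $Q$ of degree at most three. We can choose $Q\ne0$ so that $p_e'$ is orthogonal to $t$, $hy_i$ and $hy_j$. Then $b(\cdot,p)=0$ by (6). For normalized $Q$ we have $\mathcal D(p)\asymp g^{5/2}$ and $\|p\|_\circ^2\asymp g^{3/2}$. Thus $\beta\lesssim g^{1/2}$.

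For the last statement, (5) gives
$$
b_{\mathcal T}(U,P)-\int_\Omega P\,\nabla\cdot U=-\tfrac12\sum_e(r_j^2-r_i^2)\rho_e[P]_e . \tag{11}
$$
For equal pillars only wide edges contribute. The square of the difference is then $\lesssim E_0(z)\sum_{\rm wide}[P]_e^2$. ∎

## 4. Norm-induced Preconditioner

Let $S$ be the Schur complement on $L_0^2(\Omega_f)$, so that $(Sq,q)=\|q\|_*^2$. We use $\mathcal D$ and $E$ also for the associated bilinear forms. For $f\in L_0^2(\Omega_f)$ define $\mathcal Gf=p$, where $(p,z)\in(\mathcal N\cap L_0^2)\times X$ solves
$$
\mathcal D(p,\tilde p)+b(z,\tilde p)=(f,\tilde p),\qquad E(z,\tilde z)=b(\tilde z,p)\qquad\text{for all }\tilde p\in\mathcal N,\ \tilde z\in X. \tag{12}
$$
This system has a bounded number of unknowns per triangle and one ordinary differential equation per throat.

**Corollary 8.** *Under (G1)–(G3), the spectrum of $(\mathrm{Id}+\mathcal G)S$ lies in $[c^2,C^2]$, where $c$ and $C$ are the constants of Theorem 2.*

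*Proof.* Eliminating $z$ turns (12) into $(p,\tilde p)_{\mathcal N}=(f,\tilde p)$. So $\mathcal G$ is well defined, symmetric and nonnegative. If $q=f+\mathcal Gf$, then $p=\mathcal Gf$ satisfies the Euler equation of the infimum defining $\|q\|_{L^2+\mathcal N}$. Therefore
$$
\|q\|_{L^2+\mathcal N}^2=\|f\|^2+(f,p)=\bigl((\mathrm{Id}+\mathcal G)^{-1}q,q\bigr),
$$
and Theorem 2 applies. ∎

The additive form of the pressure block in [1] is thus preserved, with (12) in place of the scaled Neumann problem. The corollary concerns the continuous operator. We do not analyse a discretization of $V$.

## 5. Sharp Estimates near Close Packing

### 5.1. Setup and a general lower bound

Let $J(P)^2=\sum_e[P]_e^2$ and $L=\operatorname{diam}\Omega$. Let $\beta_\Omega\le1$ be the inf-sup constant of the empty container. Suppose that all stiffnesses equal $k<\infty$. Then $E_{\mathcal T}(U,0)\lesssim g^{-3/2}\|\nabla U\|^2+k\|U\|^2$. Testing with $U_i=F_i(P)$ gives
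$$
\sum_i|F_i(P)|^2\lesssim(g^{-3/2}+k)\,\|P\|_{\mathcal T}^2 . \tag{13}
$$

Next we use Verfürth's argument [13]. Choose $v\in H_0^1(\Omega)^2$ with $\|\nabla v\|=1$ and $\int_\Omega P\,\nabla\cdot v\ge\beta_\Omega\|P\|_\circ$. By (7), (11) and the trace inequality, this integral differs from $b_{\mathcal T}(\Pi v,P)$ by $O(J(P))$. Since $\|\Pi v\|\lesssim L$, we get
$$
\beta_\Omega^2\|P\|_\circ^2\lesssim(g^{-3/2}+kL^2)\,\|P\|_{\mathcal T}^2+J(P)^2 . \tag{14}
$$

**Theorem 9.** *Assume (G1)–(G3) and let all pillars be free. Let $G\in(0,1]$ be such that no pillar has more than three others at distance less than $G$. Then*
$$
\beta\gtrsim\beta_\Omega\min\{g^{3/4},G^{5/4}\}.
$$
*In particular, free pillars always satisfy $\beta\gtrsim\beta_\Omega\,g^{5/4}$.*

*Proof.* Call an edge tight if it is narrow and $g_e<G$. The other edges contribute $O(G^{-5/2}\|P\|_{\mathcal T}^2)$ to $J(P)^2$. At a pillar $i$, (4) and (10) give
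$$
\sum_j[P]_{ij}\,(1,d_{ij}\mathbf n_{ij})=(0,-F_i(P))\in\mathbb R^3 . \tag{15}
$$
At most three of these edges are tight. Their points $d_{ij}\mathbf n_{ij}$ lie within $\ell^2$ of the circle of radius $r_i$, in directions at least $\theta$ apart. Three distinct points of a circle are never collinear. For small $\ell$, the corresponding vectors in (15) are therefore uniformly linearly independent. So the tight jumps at $i$ are bounded by a multiple of $|F_i(P)|$ plus the other jumps at $i$. By (13), $J(P)^2\lesssim(g^{-3/2}+G^{-5/2})\|P\|_{\mathcal T}^2$. Now apply (14) and Theorem 6. ∎

**Periodic arrays.** We take the lattice of [1], spanned by $\hat e_1=(1,\delta)$ and $\hat e_2=(0,1)$, with $0\le\delta\le\frac12$. As container we take the parallelogram $\{s\hat e_1+t\hat e_2:0<s,t<m\}$, where $m\ge3$ is an integer. Each interior lattice point carries a pillar of radius $(1-g)/2$, with $0<g\le\frac12$.

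Cut each lattice cell along $\hat e_1-\hat e_2$. All altitudes are at least $1/\sqrt2$, so (G1)–(G3) hold with an absolute $\theta$. Also $\beta_\Omega\asymp1$. Neighbours in a column have gap $g$, neighbours in a row have gap $G\asymp g+\delta^2$, and the diagonals are wide.

For these arrays we use the form $\int_\Omega P\,\nabla\cdot U$, as Theorem 6 allows. This amounts to taking $d_{ij}=|e|/2$ in (10), and (13) and (14) remain valid.

On the cell with indices $0\le a,b\le m-1$ define
$$
P^\flat=\sin\frac{\pi a}{m-1}\,\sin\frac{\pi b}{m-1},\qquad P^\sharp=(-1)^{a+b}P^\flat .
$$
Both vanish on the boundary cells, so they jump only across row and column edges that join two pillars. Moreover $\|P^\flat\|_\circ\asymp\|P^\sharp\|_\circ\asymp m$ and $J(P^\flat)\lesssim1$.

Write $U=U^1\hat e_1+U^2\hat e_2$. For an edge in direction $\hat e_\nu$, let $\sigma_e$ be the increment of $U^\nu$ along it. The integral of $\nabla\cdot U$ over a cell is half the sum of $\sigma_e$ over its four sides. The values of $P^\sharp$ on the two sides of such an edge add up to $O(1/m)$. Hence
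$$
\Bigl(\int_\Omega P^\sharp\,\nabla\cdot U\Bigr)^2\lesssim{\sum}'\sigma_e^2, \tag{16}
$$
where the sum runs over row and column edges that join two pillars.

### 5.2. Pillar density and the necessity of the force term

**Theorem 10.** *For the square array ($\delta=0$) with common stiffness $k$, formula (2) holds with absolute constants for all $m\ge3$, $0<g\le\frac12$ and $0\le k\le\infty$.*

*Proof.* The two terms of (2) are comparable to
$$
A=\min\{g^{-5/2},\,m^2g^{-3/2}\}\qquad\text{and}\qquad B=m^2\min\{g^{-5/2},\,k\}.
$$
Since $A\ge g^{-3/2}\ge g^{-1}$, Theorem 6 reduces the claim to $\beta_{\mathcal T}^{-2}\asymp A+B$.

For $\delta=0$ we have $\sigma_e=s_e$, so the right side of (16) is $\lesssim g^{3/2}E_{\mathcal T}(z)$. This also holds when these edges are wide, because then $g\asymp1$. Thus
$$
\|P^\sharp\|_{\mathcal T}^2\lesssim g^{5/2}m^2+g^{3/2}, \tag{17}
$$
and $\beta_{\mathcal T}^{-2}\gtrsim A$. Next, $\sum|F_i(P^\flat)|^2\lesssim J(P^\flat)^2\lesssim1$ gives $\|P^\flat\|_{\mathcal T}^2\lesssim g^{5/2}+k^{-1}$. So $\beta_{\mathcal T}^{-2}\gtrsim B$.

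For the converse, we have $J(P)^2\le g^{-5/2}\|P\|_{\mathcal T}^2$. The discrete Poincaré inequality $\|P\|_\circ\lesssim mJ(P)$ then gives $\beta_{\mathcal T}^{-2}\lesssim m^2g^{-5/2}$. This settles the case $k=\infty$.

Let $k<\infty$. At an interior vertex, let $j^+$ and $j^-$ be the left-to-right jumps of $P$ across the column edges above and below it. The horizontal component of $F_i$ is $-\frac12(j^++j^-)$ plus a combination of jumps across diagonals. The lowest edge of each column is wide. Summing upwards, we bound every jump in a column by the forces and the wide jumps along that column. The rows are treated in the same way. By Cauchy–Schwarz and (13),
$$
J(P)^2\lesssim m^2\Bigl(\sum_i|F_i|^2+\sum_{\rm wide}[P]_e^2\Bigr)\lesssim m^2(g^{-3/2}+k)\,\|P\|_{\mathcal T}^2 .
$$
Inserting the smaller of the two bounds for $J(P)$ into (14) gives $\beta_{\mathcal T}^{-2}\lesssim A+km^2$. Together with $\beta_{\mathcal T}^{-2}\lesssim m^2g^{-5/2}$, this is the claim. ∎

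Fixed pillars have $\beta\asymp g^{5/4}/m$, which adds the gap dependence to the estimate of [2]. Free pillars have $\beta\asymp g^{5/4}+g^{3/4}/m$. For $m\le g^{-1/2}$ they show the same decay $1/m$, but it is now caused by the shortest wave on the lattice.

One might hope to account for mobility by changing the permeability. Let $w$ be any measurable field of positive semidefinite matrices on $\Omega_f$, and put
$$
\|q\|_w^2=\inf_{\phi\in H^1_{\rm loc}(\Omega_f)}\Bigl(\|q-\phi\|^2+\int_{\Omega_f}w\nabla\phi\cdot\nabla\phi\Bigr).
$$

**Proposition 11.** *Suppose that $c_1\|q\|_w\le\|q\|_*\le c_2\|q\|_w$ for all $q$ on the square array of free pillars. Then $(c_2/c_1)^2\gtrsim\min\{g^{-1},m^2\}$, even if $w$ depends on $g$ and $m$.*

*Proof.* Replacing $\phi$ by $|\phi|$ shows that $\||q|\|_w\le\|q\|_w$. Hence $\||q|\|_*\le(c_2/c_1)\|q\|_*$. Let $q$ be the minimizer of Lemma 7 for $P^\sharp$. By (17), $\|q\|_*^2\lesssim g^{3/2}m^2(g+m^{-2})$.

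The pore means of $|q|$ are $P^\flat$. By (9) and Lemma 7, $\||q|\|_*\gtrsim\|P^\flat\|_{\mathcal T}$. By (14), $m^2\lesssim g^{-3/2}\|P^\flat\|_{\mathcal T}^2+1$. So $\||q|\|_*^2\gtrsim g^{3/2}m^2$ once $m$ exceeds an absolute constant, which proves the claim for such $m$. For bounded $m$ it follows from $c_2\ge c_1$. ∎

### 5.3. Application: tilted DLD arrays

**Theorem 12.** *For the array of free pillars with $0\le\delta\le\frac12$ and $m\ge\max\{3,g^{-5/4}\}$,*
$$
\beta\asymp\min\{g^{3/4},\,(g+\delta^2)^{5/4}\}
$$
*with absolute constants.*

*Proof.* Each pillar has at most two neighbours closer than $G$, so Theorem 9 gives the lower bound. The right side of (16) is $\lesssim\|\nabla U\|^2$. Hence $\|P^\sharp\|_{\mathcal T}^2\lesssim G^{5/2}m^2+1\lesssim G^{5/2}m^2$, and $\beta\lesssim G^{5/4}$.

To prove $\beta\lesssim g^{3/4}$ we may assume that $m$ is large, since otherwise $g\asymp1$. Use Cartesian coordinates $(x,y)$. Fix a nonzero smooth $\psi$ supported in $[0.6,0.9]$, and let $P_T$ be the mean of $\psi(y/m)$ over $T$. Then $\|P\|_\circ\asymp m$ and $J(P)\lesssim1$. Since $\nabla\cdot U$ is piecewise constant and $U$ vanishes on $\partial\Omega$,
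$$
\int_\Omega P\,\nabla\cdot U=\int_\Omega\psi(y/m)\,\partial_yU_y .
$$
On each triangle, $\partial_yU_y=s_e$, where $e$ is its vertical side. Triangles on which $\psi(y/m)\not\equiv0$ do not touch the top or bottom of the container. Their vertical side therefore joins two pillars or lies on the wall, where $s_e=0$. Hence $\|P\|_{\mathcal T}^2\lesssim1+g^{3/2}m^2\lesssim g^{3/2}m^2$. ∎

A row shift of order $g^{3/10}$ is thus needed, and is enough, to raise $\beta$ from $g^{5/4}$ to $g^{3/4}$. The theorem also shows that both terms in Theorem 9 are sharp.

### 5.4. The close-packing limit of a finite cluster

Fix finitely many closed discs inside an open rectangle $\Omega$, with disjoint interiors and at least one contact. Call the components of their complement in $\Omega$ *chambers*. A pressure $P$ that is constant on each chamber exerts on $D_i$ the force $F_i^0(P)=-\int_{\partial D_i}P\nu\,ds$, where $\nu$ is the outer normal of the disc.

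Call $P$ *balanced* if all these forces vanish. Call it *supported* if they can be cancelled by normal contact forces of either sign. That is, there are numbers $\lambda_{ij}=\lambda_{ji}$ on the contacts such that $F_i^0(P)+\sum_j\lambda_{ij}\mathbf a_{ij}=0$ for all $i$.

**Theorem 13.** *Reduce every radius by $g/2$ and let all pillars be free. As $g\to0$, with constants depending on the cluster and on $\Omega$:*

1. *If some nonconstant pressure is balanced, then $\beta\asymp g^{5/4}$.*
2. *If no nonconstant pressure is balanced but one is supported, then $\beta\asymp g^{3/4}$.*
3. *If no nonconstant pressure is supported, then $\beta\asymp g^{1/2}$.*

*Proof.* A dilation does not change $\beta$, so we may apply Lemma 1 to the touching configuration. Keep this triangulation for all small $g$, and decrease $\theta$ until the narrow edges are exactly the contacts. The chamber pressures are then the $P$ with no jump across a wide edge.

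Let $r_i$ be the original radii, and let $b^0$ be the form (10) at $g=0$. For a chamber pressure, integration over the arcs of $\partial D_i$ gives $F_i^0=-r_i\sum_j[P]_{ij}\mathbf n_{ij}$. Thus $b^0(U,P)=\sum_{i\in I}F_i^0\cdot U_i$. It follows that $P$ is supported exactly when $b^0(U,P)=\sum_{\rm narrow}\lambda_es_e$ for some $\lambda$ and all $U$. Equivalently, $b^0(\cdot,P)$ vanishes on the space $X_0$ of fields $U$ with $s_e=0$ at every contact.

For a fixed chamber pressure, (5) and then (4) give
$$
b_{\mathcal T}-b^0=\frac g2\sum_{\rm narrow}[P]_e(r_j-r_i)\rho_e=-\frac g2\sum_{\rm narrow}[P]_e(r_j\alpha_{e,j}-r_i\alpha_{e,i})=O\bigl(g^{5/4}E_{\mathcal T}(z)^{1/2}\bigr).
$$
Hence $\|P\|_{\mathcal T}\lesssim g^{5/4}$ if $P$ is balanced, and $\|P\|_{\mathcal T}\lesssim g^{3/4}$ if $P$ is supported. With Theorem 6, this gives all three upper bounds.

The lower bound in case 1 is contained in Theorem 9. In the other two cases, equivalence of norms in finite dimensions gives
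$$
\|P\|_\circ^2\lesssim\sum_{\rm wide}[P]_e^2+\sup_U\frac{b^0(U,P)^2}{\|\nabla U\|^2}
$$
for all $P$. Here $U$ is arbitrary in case 2 and is restricted to $X_0$ in case 3. Since $|b_{\mathcal T}-b^0|\lesssim g\|P\|_\circ\|\nabla U\|$, the inequality also holds for $b_{\mathcal T}$ when $g$ is small. Finally, $E_{\mathcal T}(U,0)\lesssim g^{-3/2}\|\nabla U\|^2$ in general, and $E_{\mathcal T}(U,0)\lesssim g^{-1/2}\|\nabla U\|^2$ on $X_0$. So $\beta_{\mathcal T}\gtrsim g^{3/4}$ in case 2 and $\beta_{\mathcal T}\gtrsim g^{1/4}$ in case 3. Theorem 6 completes the proof. ∎

**Corollary 14.** *All three cases occur. Case 1 occurs for six discs. It cannot occur for fewer than six discs, for equal radii, or for algebraically independent radii.*

*Proof.* Two touching discs have one chamber, so they belong to case 3.

Let $P$ be balanced and nonconstant. By (15) at $g=0$, the number of contacts with $[P]_e\ne0$ at any disc is either zero or at least four. These contacts therefore form a planar graph with $n$ vertices, minimum degree at least four, and hence at least $2n$ edges. Euler's bound $2n\le3n-6$ forces $n\ge6$. For equal discs, edges at a vertex are at least $60^\circ$ apart, so a corner of the convex hull of this graph would have degree at most three. For algebraically independent radii, a packing of $n$ discs has at most $2n-3$ contacts [14]. This proves the three exclusions.

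For three mutually touching equal discs, the forces are radial by symmetry, and equal contact forces cancel them. This is case 2.

Finally, take three mutually touching unit discs. In the chamber between them place three mutually touching discs of radius $5-2\sqrt6$, each touching two of the unit discs. The eight chambers form four orbits under the symmetry group of the triangle. For a symmetric pressure all forces are radial, so balance imposes only two linear conditions on four values. Hence there is a nonconstant balanced pressure. ∎

## 6. Conclusion

For planar discs of comparable radii away from the wall, we have identified the Stokes pressure norm uniformly in the number of pillars, their gaps and their stiffnesses. It remains a sum norm when the pillars move. Its second summand, however, must record the forces on the pillars, and no choice of permeability can replace that term. The inf-sup constant reduces to that of a weakly stabilized discrete pair, which yields sharp laws for square arrays, for large tilted arrays of free pillars, and for finite free clusters.

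The argument uses circular cross-sections and neglects fluid inertia. Other shapes, pillars close to the wall, and a fully discrete version of the preconditioner (12) are not covered here.
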